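# THE EXACT ORDER OF SENSITIVITY FORMULAS FOR VECTOR PROGRAMS WITH AFFINE OR STRONGLY CONVEX DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-dimensional Pareto programs in which every objective and constraint is affine or smooth and strongly convex, and all right-hand sides are perturbed. No constraint qualification is assumed. We prove that the $k$th-order contingent derivative formula for the weak perturbation map of the upper image holds in all directions exactly when $k\le2\nu$, for an index $\nu\in\{0,1,\dots,\infty\}$. The second-order formula is equivalent to the first-order one, and to finitely many rank tests at one point. This answers a question of Anh for this class. Every value of $\nu$ occurs, whereas Anh's subregularity hypothesis, imposed in all directions, forces $\nu=\infty$. For quadratic programs of this class in $n$ variables, the formula of order $2n^2-1$ implies that hypothesis. With one objective, two constraints and $n\ge2$, the least such order is $2n+1$.

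**Mathematics Subject Classification.** 49J53, 49Q12, 90C29, 90C31.

**Keywords.** Sensitivity analysis, weak perturbation map, higher-order contingent derivative, metric subregularity, singular multiplier.

## 1. Introduction

In a parametric optimization problem, one would like to find the derivative of the optimal values by minimizing the derivative of the attainable values. When is this exchange legitimate, and up to which order? For a set-valued map $F$ and its weak perturbation map $W=\mathrm{WMin}_CF$, the exchange at order $k$ reads

$$D^kW(u)=\mathrm{WMin}_C\,D^kF(u).\tag{1.1}$$

The delicate half is the inclusion "$\subseteq$".

First-order results for convex problems, at parameters interior to the domain, go back to [13, 15]. Higher-order inclusions were obtained in [2, 6, 14] under assumptions on lower derivatives; see also [11, 16]. Recent second-order formulas in [4] assume Robinson metric regularity of the constraints. For scalar programs, expansions of optimal values and solutions under directional constraint qualifications are developed in [5, 8]. For the programs studied here, those qualifications restrict the parameter to directions entering the interior of the domain.

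Metric subregularity gives another approach to such calculus rules, see [7]. In Theorem 3.11 of [1], Anh proved (1.1) for $k=2$, replacing the lower derivatives by proto-differentiability and a directional subregularity condition. Remark 3.12 of [1] asks which other conditions give the delicate inclusion, and how they are related.

We find the exact condition for programs whose functions are each affine or smooth and strongly convex, under perturbation of all right-hand sides. Write $(E_k)$ for the validity of (1.1) in all directions at a given point. The case of interest is a parameter without a Slater point. For this class we prove the following.

- $(E_k)$ holds exactly for $k\le2\nu$, where $\nu$ is defined by curves of multipliers. In particular, **the formula of each odd order implies the formula of the next order** (Theorem 3.6). This can fail for strictly convex constraints (Example 3.10).
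- $(E_2)$ is equivalent to a span condition on the gradients at one point (Theorem 3.7).
- Anh's condition, imposed in all directions, implies every $(E_k)$. For quadratic data in $n$ variables it follows from $(E_{2n^2-1})$. With one objective and two constraints it follows from $(E_{2n+1})$, but for $n\ge2$ not from $(E_{2n})$ (Theorem 4.3 and Example 4.4).

We are not aware of an earlier necessary and sufficient condition on the data in this setting, or of the pairing of orders.

Section 2 fixes the setting and recalls some tools. Section 3 determines the orders at which the formula holds. Section 4 compares the result with metric subregularity.

## 2. Preliminaries

Inequalities between vectors are componentwise, and $\mathbf 1$ is a vector of ones. Let $C=\mathbb R^q_+$. For $A\subseteq\mathbb R^q$, the set $\mathrm{WMin}_CA$ consists of the $a\in A$ with $(A-a)\cap(-\operatorname{int}C)=\emptyset$. Given $f:\mathbb R^n\to\mathbb R^q$ and $g:\mathbb R^n\to\mathbb R^m$, define the upper image and its weak perturbation map by

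$$F(x):=\{f(z)\mid g(z)\le x\}+C,\qquad W(x):=\mathrm{WMin}_CF(x).$$

For $q=1$, $W$ is the optimal value function. Put $\varphi:=(g,f)$ and $\zeta:=(x,y)$. The constraints are indexed by $I:=\{1,\dots,m\}$ and the objectives by $J:=\{m+1,\dots,m+q\}$. Except in Example 3.10, we assume the following.

**(H)** Each $\varphi_i$ is either affine, or of class $C^\infty$ and strongly convex.

Thus there is $c>0$ such that each nonaffine $\varphi_i$ satisfies

$$\varphi_i(z')\ge\varphi_i(z)+\langle\nabla\varphi_i(z),z'-z\rangle+c\|z'-z\|^2\qquad\text{for all }z,z'.$$

Let $N\subseteq I$ be the set of nonaffine constraints, and let $K(\zeta):=\{z\mid\varphi(z)\le\zeta\}$. Then $\operatorname{gr}F=\{\zeta\mid K(\zeta)\ne\emptyset\}$.

If some $\varphi_i$ is strongly convex, the sets $K(\zeta)$ are uniformly bounded for bounded $\zeta$. Otherwise $\operatorname{gr}F$ is a polyhedron. In both cases $\operatorname{gr}F$ is closed, and the gradients $\nabla\varphi_i$ are uniformly bounded on $K(\zeta)$ for bounded $\zeta$. A point $y\in F(x)$ belongs to $W(x)$ if and only if $y-r\mathbf 1\notin F(x)$ for all $r>0$.

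We fix $\bar\zeta=(\bar x,\bar y)\in\operatorname{gr}W$ and $\bar z\in K(\bar\zeta)$. An index $i$ is *active* if $\varphi_i(\bar z)=\bar\zeta_i$.

**Definition 2.1** ([3])**.** Let $G$ be a set-valued map with $\bar\zeta\in\operatorname{gr}G$, let $k\ge1$, and let $\xi=(\xi_1,\dots,\xi_{k-1})$ be a tuple in $\mathbb R^{m+q}$. The graph of the $k$th-order contingent derivative $D^kG(\bar\zeta,\xi)$ consists of all $\eta$ for which there are $t_j\downarrow0$ and $\eta^j\to\eta$ with

$$\bar\zeta+t_j\xi_1+\dots+t_j^{k-1}\xi_{k-1}+t_j^k\eta^j\in\operatorname{gr}G.$$

**Definition 2.2.** Property $(E_k)$ holds if, for all $\xi$ and all $u\in\mathbb R^m$,

$$D^kW(\bar\zeta,\xi)(u)=\mathrm{WMin}_C\,D^kF(\bar\zeta,\xi)(u).$$

We usually omit $(\bar\zeta,\xi)$ from the notation.

For $z\in K(\zeta)$, a *multiplier* for $(z,\zeta)$ is a vector $\lambda\in\mathbb R^{m+q}_+$ such that $\sum_i\lambda_i\nabla\varphi_i(z)=0$, and $\lambda_i=0$ whenever $\varphi_i(z)<\zeta_i$. By (H), every multiplier satisfies the usual growth estimate

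$$c\Big(\sum_{i\in N}\lambda_i\Big)\|z'-z\|^2\le\langle\lambda,\varphi(z')-\zeta\rangle\qquad\text{for all }z'.\tag{2.1}$$

A *singular multiplier* is a multiplier for $(\bar z,\bar\zeta)$ that vanishes on $J$ and has a positive component in $N$.

**Lemma 2.3.** *If $\zeta\in\operatorname{gr}W$ and $z\in K(\zeta)$, there is a multiplier for $(z,\zeta)$ with $\sum_{i\in N\cup J}\lambda_i=1$.*

*Proof.* The system $\varphi_i<\zeta_i$ $(i\in N\cup J)$, $\varphi_i\le\zeta_i$ $(i\in I\setminus N)$ has no solution, while its second, affine, part has one. By Theorem 21.2 of [12], there is then $\lambda\ge0$, nonzero on $N\cup J$, with $\langle\lambda,\varphi(\cdot)-\zeta\rangle\ge0$ everywhere. This function is nonpositive at $z$, which gives complementarity and stationarity. □

We use Hoffman's bound [9]: for each matrix $A$ there is $\kappa$ such that the distance from any $w$ to $\{w'\mid Aw'\le b\}$ is at most $\kappa\|(Aw-b)_+\|$, whenever this set is nonempty. We also need a standard fact of asymptotic linear programming, see [10].

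**Lemma 2.4.** *Suppose that a linear program has coefficients rational in $t$ and has an optimal solution for $t=t_j$, where $t_j\downarrow0$. Then, for all small $t>0$, it has an optimal solution that is a rational function of $t$. In particular, if it minimizes a variable $\varepsilon\ge0$ and has feasible points at $t_j$ with $\varepsilon_j\to0$, then its optimal value is $O(t)$.*

*Proof.* The optimal primal-dual pairs form a polyhedron $\{w\mid A(t)w\le b(t)\}$. When it is nonempty, a minimal face contains a point obtained by solving a nonsingular square subsystem of $A(t)w=b(t)$ and setting the other variables to zero. One subsystem works for infinitely many $j$, and Cramer's rule gives a rational $w(t)$. A rational function that is nonnegative along a sequence decreasing to $0$ is nonnegative for all small $t>0$. Hence $A(t)w(t)\le b(t)$ for such $t$. Finally, a rational function tending to $0$ along $t_j$ is $O(t)$. □

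## 3. Orders at which the formula holds

We first show that an expansion of order $k$ of the right-hand sides gives a polynomial approximation of feasible points to order $k/2$.

**Lemma 3.1.** *Let $\pi$ be a polynomial map with $\pi(0)=\bar\zeta$, let $t_j\downarrow0$, and let $\zeta^j=\pi(t_j)+o(t_j^k)$ belong to $\operatorname{gr}F$. Then there is a polynomial map $p$ such that, along a subsequence,*

$$d\big(p(t_j),K(\zeta^j)\big)=o(t_j^{k/2}).$$

*Proof.* Along a subsequence, some constant $p$ satisfies $r_j:=d(p(t_j),K(\zeta^j))\to0$. This follows from boundedness if some $\varphi_i$ is strongly convex, and from Hoffman's bound otherwise.

Consider any polynomial $p$ with $r_j\to0$. Let $z^j=p(t_j)+\delta^j$ be the point of $K(\zeta^j)$ nearest to $p(t_j)$. Let $b_i(t)$ and $a_i(t)$ be the Taylor polynomials of degree $k$ of $\varphi_i(p(t))-\pi_i(t)$ and $\nabla\varphi_i(p(t))$. Uniformly for $\|\delta\|\le1$,

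$$\varphi_i(p(t)+\delta)-\pi_i(t)=b_i(t)+\langle a_i(t),\delta\rangle+R_i(t,\delta)+O(t^{k+1}).\tag{3.1}$$

If $\varphi_i$ is affine, then $a_i$ is constant and $R_i=0$. Otherwise $c\|\delta\|^2\le R_i\le c'\|\delta\|^2$ for some constant $c'$.

If $r_j=o(t_j^{k/2})$, we are done. If not, pass to a subsequence with $t_j^k=O(r_j^2)$. We claim that $r_j$ is comparable to an integer power of $t_j$.

Minimize $\varepsilon\ge0$ subject to $b_i(t)+\langle a_i,\delta\rangle\le\varepsilon t^k$ for the affine $\varphi_i$. The points $\delta^j$ are feasible with $\varepsilon_j\to0$. By Lemma 2.4, there is $M\ge0$ such that the rows of the system

$$b_i(t)+\langle a_i(t),\delta\rangle\le Mt^{k+1}\qquad(i\in I\cup J)\tag{3.2}$$

that come from affine functions are solvable for small $t$. By Hoffman's bound, a change of size $o(t_j^k)$ in $\delta^j$ makes it satisfy these rows. By (3.1), the left sides of the other rows are then at most $-cr_j^2+o(t_j^k)<0$.

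Let $\rho(t)$ be the least value of $\|\delta\|_\infty$ over the solutions of (3.2). We have shown that $\rho(t_j)=O(r_j)$. By Lemma 2.4, $\rho$ is rational for small $t>0$.

Suppose that $\rho(t_j)=o(r_j)$ along a subsequence. Add a least-norm solution of (3.2) to $p(t_j)$. By Hoffman's bound, a further change of size $o(t_j^k)$ makes the affine inequalities of $K(\zeta^j)$ hold exactly. By (3.1), the resulting point $w^j$ satisfies

$$\|w^j-p(t_j)\|=o(r_j),\qquad\varphi_i(w^j)\le\zeta^j_i+o(r_j^2)\quad\text{for all }i.$$

For nonaffine $\varphi_i$ and large $j$, strong convexity gives

$$\varphi_i\Big(\frac{w^j+z^j}2\Big)\le\zeta_i^j+o(r_j^2)-\frac c4\|w^j-z^j\|^2<\zeta_i^j.$$

So this midpoint lies in $K(\zeta^j)$, at distance $r_j/2+o(r_j)$ from $p(t_j)$. This contradicts the definition of $r_j$.

Thus $r_j$ is comparable to $\rho(t_j)$, and hence to $t_j^a$ for an integer $a$ with $1\le a\le k/2$. Along a subsequence, $\delta^j/t_j^a$ converges to some $w$. Replacing $p$ by $p+t^aw$ makes the distances $o(t_j^a)$. If they are still not $o(t_j^{k/2})$, we repeat the argument and obtain a larger exponent. The process stops because the exponents are at most $k/2$. □

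**Proposition 3.2.** *Let $k\ge1$.*

(i) *If $\eta\in\operatorname{gr}D^kF(\bar\zeta,\xi)$, then $\eta$ can be realized in Definition 2.1 along any sequence $t_j\downarrow0$.*

(ii) *If $(E_k)$ fails, there are $\gamma>0$, $t_j\downarrow0$, a polynomial map $\pi$ with $\pi(0)=\bar\zeta$, points $\zeta^j=(x^j,y^j)\in\operatorname{gr}W$ and points $\hat x^j$ such that*

$$\zeta^j=\pi(t_j)+o(t_j^k),\qquad\hat x^j=x^j+o(t_j^k),\qquad y^j-\gamma t_j^k\mathbf 1\in F(\hat x^j).\tag{3.3}$$

*Proof.* (i) Put $h:=\lfloor k/2\rfloor$ and $\pi(t):=\bar\zeta+\sum_{i<k}t^i\xi_i+t^k\eta$. Apply Lemma 3.1 to a sequence realizing $\eta$. With the notation of (3.1), minimize $\varepsilon$ subject to

$$\|\delta\|_\infty\le\varepsilon t^h,\qquad b_i(t)+\langle a_i(t),\delta\rangle\le\varepsilon t^k\quad(i\in I\cup J).$$

Lemma 3.1 provides feasible points with $\varepsilon_j\to0$. By Lemma 2.4, for all small $t$ there is a solution $\delta(t)$ with $\varepsilon=O(t)$. Since $2h+2\ge k+1$, (3.1) gives $\varphi(p(t)+\delta(t))\le\pi(t)+O(t^{k+1})$. This proves (i).

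(ii) Let $v\in\mathrm{WMin}_CD^kF(u)$ be realized by points $(x^j,y^j)\in\operatorname{gr}F$, and put $r_j:=\sup\{r\ge0\mid y^j-r\mathbf 1\in F(x^j)\}$. If $r_j>\gamma t_j^k$ along a subsequence for some $\gamma>0$, then $v-\gamma\mathbf 1\in D^kF(u)$, which is impossible. So $r_j=o(t_j^k)$. Since $y^j-r_j\mathbf 1\in W(x^j)$, we get $v\in D^kW(u)$.

Therefore, if $(E_k)$ fails, there are $\xi$, $u$, $v\in D^kW(u)$ and $\hat v\in D^kF(u)$ with $\hat v\le v-2\gamma\mathbf 1$ for some $\gamma>0$. By (i), $\hat v$ can be realized along the sequence $t_j$ that realizes $v$. Since $F=F+C$, this gives (3.3). □

We now define the index that governs the formula.

**Definition 3.3.** Let $s\ge0$ be an integer. An *obstruction of order $s$* consists of:

- a set $S$ of active indices with $S\cap J\ne\emptyset$;
- a rational map $\lambda(t)$ without a pole at $0$, nonnegative and supported in $S$ for small $t\ge0$, such that $\lambda(0)$ is a singular multiplier;
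- a bounded map $d(t)\in\mathbb R^n$ and a constant $M$ such that, for small $t>0$,

$$\begin{aligned}\langle\nabla\varphi_i(z(t)),d(t)\rangle&\le Mt^{s+1}&&(i\in S\cap I),\\ \langle\nabla\varphi_i(z(t)),d(t)\rangle&\le-t^s&&(i\in S\cap J).\end{aligned}\tag{3.4}$$

Here $z(t)$ is the minimizer of $\langle\lambda(t),\varphi(\cdot)\rangle$. The *index* $\nu$ is the least order of an obstruction, and $\nu:=\infty$ if there is none.

The function $\langle\lambda(t),\varphi(\cdot)\rangle$ is strongly convex, uniformly for small $t\ge0$. Hence $z(t)$ is unique and $z(0)=\bar z$. By the implicit function theorem, $z(t)$ is of class $C^\infty$ up to $t=0$.

**Proposition 3.4.** *If there is an obstruction of order $s$, then $(E_k)$ fails for every $k>2s$.*

*Proof.* Put $\hat z(t):=z(t)+t^{k-s}d(t)$. Define a smooth curve $\zeta(t)=(x(t),y(t))$, with $\zeta(0)=\bar\zeta$, by

$$\zeta_i(t):=\varphi_i(z(t))\quad(i\in S),\qquad\zeta_i(t):=\bar\zeta_i+M't\quad(i\notin S).$$

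Both $z(t)$ and $\hat z(t)$ equal $\bar z+O(t)$. For $M'$ large and $i\notin S$, we therefore have $\varphi_i\le\zeta_i(t)-t$ at both points.

Every $z\in K(\zeta(t))$ satisfies $\langle\lambda(t),\varphi(z)\rangle\le\langle\lambda(t),\varphi(z(t))\rangle$, so $K(\zeta(t))=\{z(t)\}$. Since $S\cap J\neq\emptyset$, it follows that $\zeta(t)\in\operatorname{gr}W$.

We have $\|\hat z(t)-z(t)\|^2=O(t^{2k-2s})=O(t^{k+1})$. Taylor's formula and (3.4) give

$$g(\hat z(t))\le x(t)+O(t^{k+1}),\qquad f(\hat z(t))\le y(t)-\tfrac12t^k\mathbf 1.\tag{3.5}$$

Let $\xi_1,\dots,\xi_{k-1},(u,v)$ be the Taylor coefficients of $\zeta(t)$ of orders $1,\dots,k$. Then $v\in D^kW(u)$ and $v-\frac12\mathbf 1\in D^kF(u)$, so $(E_k)$ fails. □

The converse turns an arbitrary sequence violating the formula into a smooth curve of multipliers.

**Proposition 3.5.** *If $(E_k)$ fails, there is an obstruction of order $\lceil k/2\rceil-1$.*

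*Proof.* Put $h:=\lfloor k/2\rfloor$ and $s:=k-h-1=\lceil k/2\rceil-1$. Take sequences as in (3.3), and choose

$$z^j\in K(\zeta^j),\qquad\hat z^j\in K(\hat x^j,y^j-\gamma t_j^k\mathbf 1).$$

Along a subsequence, $S:=\{i\mid\varphi_i(z^j)=\zeta_i^j\}$ does not depend on $j$. It meets $J$, because $y^j\in W(x^j)$.

*Step 1: the points $z^j$.* Let $\lambda^j$ be a multiplier for $(z^j,\zeta^j)$ given by Lemma 2.3. By Carathéodory's theorem, we may assume that the affine constraints in its support have linearly independent gradients. These gradients are constant and the other terms of the stationarity equation are bounded. Hence $(\lambda^j)$ is bounded. By (2.1),

$$0\le\langle\lambda^j,\varphi(\hat z^j)-\zeta^j\rangle\le o(t_j^k)-\gamma t_j^k\sum_{i\in J}\lambda_i^j.$$

Thus $\sum_{i\in J}\lambda^j_i\to0$ and $\sum_{i\in N}\lambda^j_i\to1$. Rescale so that the latter sum equals $1$.

Now apply (2.1) with $z'\in K(\zeta^j)$, with $z'=\bar z$ and with $z'=\hat z^j$. This gives, respectively,

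$$K(\zeta^j)=\{z^j\},\qquad z^j\to\bar z,\qquad\hat z^j-z^j=o(t_j^{k/2}).\tag{3.6}$$

In particular, all indices in $S$ are active. By Lemma 3.1, along a subsequence $z^j=p(t_j)+o(t_j^{k/2})$, where $p$ is polynomial and $p(0)=\bar z$. The polynomials $a_i$ of (3.1) therefore satisfy

$$a_i(t_j)=\nabla\varphi_i(z^j)+o(t_j^{k/2}).\tag{3.7}$$

*Step 2: the multiplier curve.* Let $M_0$ bound all components of the $\lambda^j$. Minimize $\varepsilon$ over $(\lambda,\varepsilon)$, with $\lambda$ supported in $S$, subject to

$$0\le\lambda\le M_0\mathbf 1,\qquad\sum_{i\in N}\lambda_i=1,\qquad\sum_{i\in J}\lambda_i\le\varepsilon,\qquad\Big\|\sum_i\lambda_ia_i(t)\Big\|_\infty\le\varepsilon t^h.$$

By Step 1 and (3.7), the $\lambda^j$ are feasible with $\varepsilon_j\to0$. Lemma 2.4 gives a bounded rational solution $\lambda(t)$ with $\varepsilon=O(t)$. Then $\lambda(0)$ is a singular multiplier. The gradient of $\langle\lambda(t),\varphi(\cdot)\rangle$ at $p(t)$ is $O(t^{h+1})$, so strong convexity gives $z(t)=p(t)+O(t^{h+1})$. Consequently,

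$$\nabla\varphi_i(z(t))=a_i(t)+O(t^{h+1}).\tag{3.8}$$

*Step 3: the direction.* For $i\in S$, convexity gives

$$\langle\nabla\varphi_i(z^j),\hat z^j-z^j\rangle\le\varphi_i(\hat z^j)-\zeta_i^j.$$

By (3.6) and (3.7), replacing the gradient by $a_i(t_j)$ changes the left side by $o(t_j^k)$. Hence, for large $j$, the vectors $\hat z^j-z^j$ are feasible, with $\varepsilon_j\to0$, in the problem of minimizing $\varepsilon$ subject to

$$\|\delta\|_\infty\le\varepsilon t^h,\qquad\langle a_i(t),\delta\rangle\le\varepsilon t^k\ \ (i\in S\cap I),\qquad\langle a_i(t),\delta\rangle\le-\tfrac\gamma2t^k\ \ (i\in S\cap J).$$

Lemma 2.4 gives a solution with $\varepsilon=O(t)$, so $\delta(t)=O(t^{h+1})$. By (3.8), replacing $a_i(t)$ by $\nabla\varphi_i(z(t))$ changes these inner products by $O(t^{2h+2})=O(t^{k+1})$. Thus $d(t):=(4/\gamma)\,t^{-h-1}\delta(t)$ is bounded and satisfies (3.4). □

**Theorem 3.6.** *Under* (H), *property $(E_k)$ holds if and only if $k\le2\nu$. In particular, $(E_{2r-1})$ and $(E_{2r})$ are equivalent for every $r\ge1$.*

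*Proof.* If $k>2\nu$, then $(E_k)$ fails by Proposition 3.4. If $(E_k)$ fails, Proposition 3.5 gives $2\nu\le2\lceil k/2\rceil-2<k$. □

At order two, the criterion involves only first derivatives at $\bar z$.

**Theorem 3.7.** *Under* (H), *each of $(E_1)$ and $(E_2)$ is equivalent to the following condition: for every singular multiplier $\mu$ and every active $l\in J$,*

$$\nabla\varphi_l(\bar z)\in\operatorname{span}\{\nabla g_i(\bar z)\mid\mu_i>0\}.\tag{3.9}$$

*Proof.* By Theorem 3.6, it suffices to show that the condition fails exactly when $\nu=0$.

Suppose that (3.9) fails for $\mu$ and $l$. Choose $d$ orthogonal to the span with $\langle\nabla\varphi_l(\bar z),d\rangle=-1$. Then $S:=\operatorname{supp}\mu\cup\{l\}$ and the constant maps $\mu$ and $d$ form an obstruction of order $0$.

Conversely, take an obstruction of order $0$. Put $\mu:=\lambda(0)$, and let $d$ be a cluster point of $d(t)$ as $t\downarrow0$. Then $\langle\nabla g_i(\bar z),d\rangle\le0$ on $\operatorname{supp}\mu$. Equality holds there, because $\sum_i\mu_i\nabla g_i(\bar z)=0$. For $l\in S\cap J$ we have $\langle\nabla\varphi_l(\bar z),d\rangle\le-1$, so (3.9) fails. □

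**Remark 3.8.** (i) The multipliers for $(\bar z,\bar\zeta)$ that vanish on $J$ form a pointed polyhedral cone. The support of any singular multiplier contains the support of a singular multiplier on an extreme ray of this cone. So Theorem 3.7 requires only finitely many rank tests.

(ii) If $g(z)<\bar x$ for some $z$, then by (2.1) there is no singular multiplier, and $\nu=\infty$.

(iii) Let $F_0(x):=\{f(z)\mid g(z)\le x\}$ and $W_0:=\mathrm{WMin}_CF_0$, and suppose that $\bar\zeta\in\operatorname{gr}W_0$. Since $\operatorname{gr}W_0\subseteq\operatorname{gr}W$ and $\operatorname{gr}F_0\subseteq\operatorname{gr}F$, we also get $D^kW_0(u)\subseteq\mathrm{WMin}_CD^kF_0(u)$ for $k\le2\nu$.

In the next two examples, $q=1$, $\bar\zeta=0$, $\bar z=0$, and we identify $W(x)$ with its element.

**Example 3.9.** (a) Let $f(z)=-z$ and $g(z)=(z^2,z)$ on $\mathbb R$. The program has the Lagrange multiplier $(0,1)$. However, (3.9) fails for $\mu=(1,0,0)$. Thus $\nu=0$ and the formula fails at every order.

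(b) Let $f(z)=z_1^2+(z_1-z_2)^2$ and $g(z)=(z_1,-z_1,z_1^2+z_2^2)$. Since $\nabla f(0)=0$, Theorem 3.7 gives $(E_2)$. For $0<t<1$,

$$W(t,-t,t^2)=2t^2,\qquad W(t,-t,t^2+t^4)=2t^2-2t^3+t^4.$$

So $(E_3)$ fails and $\nu=1$.

Strict convexity cannot replace strong convexity in Theorems 3.6 and 3.7.

**Example 3.10.** In Example 3.9(b), replace the last constraint function by $z_1^2+z_2^4$. If $z$ is feasible for $x$, then so is $(z_1,0)$, and $|z_1|\le\|x\|$. Hence $0\le W(x)\le2\|x\|^2$ on $\operatorname{dom}F$. It follows that $DW(u)=\{0\}$ and $DF(u)=\mathbb R_+$ when $u$ is in the contingent cone of $\operatorname{dom}F$ at $0$, and that both sets are empty otherwise. So $(E_1)$ holds. But $(E_2)$ fails, because for $t>0$

$$W(t,-t,t^2)=2t^2,\qquad W(t,-t,t^2+t^4)=t^2.$$

## 4. Comparison with metric subregularity

In this section the parameter and objective spaces, and their products, carry the maximum norm. Let $\Gamma$ be the set of pairs in $\operatorname{gr}W\times\operatorname{gr}F$ whose two parameters coincide.

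**Definition 4.1.** Property (R) holds if there is $\alpha>0$ such that

$$d\big((\zeta,\zeta'),\Gamma\big)\le\alpha\|x-x'\|\tag{4.1}$$

for all $\zeta=(x,y)\in\operatorname{gr}W$ and $\zeta'=(x',y')\in\operatorname{gr}F$ near $\bar\zeta$.

For a given direction $\xi_1$, Theorem 3.11 of [1] assumes (4.1) for pairs $\bar\zeta+t\xi_1+t^2\eta$ and $\bar\zeta+t\xi_1+t^2\eta'$. Here $t$ is small, and $(\eta,\eta')$ is near any given pair in $\operatorname{gr}D^2W\times\operatorname{gr}D^2F$ with equal parameter components. For $\xi_1=0$ and the zero pair, such points fill a neighborhood of $(\bar\zeta,\bar\zeta)$. So (R) is exactly that hypothesis imposed in all directions.

**Lemma 4.2.** *Property* (R) *holds if and only if there is $L$ such that*

$$y\in W(x),\quad y-r\mathbf 1\in F(\hat x)\quad\Longrightarrow\quad r\le L\|x-\hat x\|\tag{4.2}$$

*for all $(x,y,\hat x,r)$ near $(\bar x,\bar y,\bar x,0)$. In particular,* (R) *implies $\nu=\infty$.*

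*Proof.* Apply (4.1) to $(x,y)$ and $(\hat x,y-r\mathbf 1)$. For each $\beta>\alpha\|x-\hat x\|$, there are $x''$, $w\in W(x'')$ and $w'\in F(x'')$ with $\|w-y\|\le\beta$ and $\|w'-y+r\mathbf 1\|\le\beta$. If $r>2\beta$, then $w'<w$, which is impossible. So (4.2) holds with $L=2\alpha$.

Conversely, given $\zeta$ and $\zeta'$, take the least $r\ge0$ with $y'+r\mathbf 1\in F(x)$. Then $r\le\|y-y'\|$. If $r>0$, then $y'+r\mathbf 1\in W(x)$, and (4.2) gives $r\le L\|x-x'\|$. Since $(\zeta,(x,y'+r\mathbf 1))\in\Gamma$, we obtain (4.1).

Finally, (4.2) excludes (3.3) for every $k$. □

For quadratic data, a formula of polynomially bounded order already implies (R).

**Theorem 4.3.** *Assume* (H), *and let every $\varphi_i$ be a polynomial of degree at most two. Suppose that* (R) *fails. Then:*

(i) $\nu\le n\min\{n,m+q-1\}-1$;

(ii) *if $m=2$ and $q=1$, then $\nu\le n$.*

*Consequently, for such data* (R) *is equivalent to $(E_{2n^2-1})$. If $m=2$ and $q=1$, it is equivalent to $(E_{2n+1})$.*

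*Proof.* (i) By Lemma 4.2, there are $\zeta^j=(x^j,y^j)\to\bar\zeta$ in $\operatorname{gr}W$, points $\hat x^j$ and numbers $r_j$ with

$$y^j-r_j\mathbf 1\in F(\hat x^j),\qquad r_j>j\|x^j-\hat x^j\|.$$

For fixed $j$, let $\sigma(\varepsilon):=\sup\{\sigma\ge0\mid y^j-\sigma\mathbf 1\in F(x^j+\varepsilon\mathbf 1)\}$. Since $\operatorname{gr}F$ is closed, $\sigma(\varepsilon)\to0$ as $\varepsilon\downarrow0$. For a small $\varepsilon>0$ depending on $j$, replace $(x^j,y^j,r_j)$ by

$$\big(x^j+\varepsilon\mathbf 1,\ y^j-\sigma(\varepsilon)\mathbf 1,\ r_j-\sigma(\varepsilon)\big).$$

This preserves the properties above, and now $g(z)<x^j$ has a solution.

Choose $z^j\in K(\zeta^j)$. By (2.1), the multiplier $\lambda^j$ from Lemma 2.3 cannot vanish on $J$. Normalize it by $\sum_{i\in J}\lambda_i^j=1$. By Carathéodory's theorem, we may assume that the vectors

$$(\nabla\varphi_i(z^j),0)\quad(i\in S\cap I),\qquad(\nabla\varphi_i(z^j),1)\quad(i\in S\cap J)\tag{4.3}$$

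are linearly independent, where $S:=\operatorname{supp}\lambda^j$. Along a subsequence, $S$ is constant.

Applying (2.1) to a point of $K(\hat x^j,y^j-r_j\mathbf 1)$ gives $r_j\le\|\lambda^j\|_1\|x^j-\hat x^j\|$. So $\|\lambda^j\|_1\to\infty$. Along a subsequence, $\lambda^j/\|\lambda^j\|_1$ converges to a nonzero $\mu$ supported in $S\cap I$.

If $\mu$ vanished on $N$, stationarity would give a linear relation among constant gradients in (4.3). Hence $\mu$ has a positive component in $N$. Then (2.1) with $z'=\bar z$ gives $z^j\to\bar z$. It follows that the indices in $S$ are active and that $\mu$ is a singular multiplier.

Fix one $j$ and put $\lambda(t):=(1-t)\mu+t\lambda^j$ for $t\in[0,1]$. The Hessian $H(t)$ of $\langle\lambda(t),\varphi(\cdot)\rangle$ is positive definite, and the minimizer $z(t)$ satisfies $z(1)=z^j$. By Cramer's rule, each entry of $\nabla\varphi_i(z(t))$ is a polynomial of degree at most $n$ divided by $\det H(t)$.

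Fix $l\in S\cap J$, and let $B(t)$ be the matrix with rows

$$\nabla\varphi_i(z(t))\quad(i\in S\cap I),\qquad\nabla\varphi_i(z(t))-\nabla\varphi_l(z(t))\quad(i\in S\cap J,\ i\ne l).$$

By (4.3), its $b:=|S|-1$ rows are independent at $t=1$. Therefore $1\le b\le\min\{n,m+q-1\}$, and some $b\times b$ minor is not identically zero. This minor vanishes at $0$ to order at most $bn$.

Cramer's rule now gives $d(t)$, bounded for small $t>0$, whose products with the first group of rows are $\mu_it^{bn}$ and whose products with the second group are $0$. Since $\sum_{i\in J}\lambda_i(t)=t$, stationarity yields

$$\langle\nabla\varphi_i(z(t)),d(t)\rangle=-t^{bn-1}\big(\langle\mu,\mu\rangle+O(t)\big)\qquad(i\in S\cap J).$$

A constant multiple of $d(t)$ gives an obstruction of order $bn-1$.

(ii) Keep $S$, $\mu$, $\lambda(t)$, $z(t)$ and $B(t)$, and translate so that $\bar z=0$. Suppose that $\nu>n$. In particular, (3.9) holds.

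If all constraints in $S$ had zero gradient at $0$, then (3.9) would give $\nabla f(0)=0$. This would force $z(1)=0$ and $B(1)=0$, which is false. So we may assume that $2\in S$ and $\nabla g_2(0)\ne0$. Then $\mu_1>0$ and $S=\{1,2,3\}$. By (3.9), $\nabla f(0)$ is a multiple of $\nabla g_2(0)$. After a linear change of variables,

$$\mu_1\nabla g_1(z)+\mu_2\nabla g_2(z)=z,\qquad\nabla g_2(z)=a+Qz,\qquad\nabla f(z)=\theta\nabla g_2(z)+Tz,$$

where $a\ne0$, $\theta\in\mathbb R$, and $Q,T$ are symmetric.

For the multiplier curve $\mu+t(0,1,0)$, the minimizer is $-tw(t)$, where $w(t):=(\mathrm{Id}+tQ)^{-1}a$. At this point both constraint gradients are multiples of $w(t)$, and $\nabla f=\theta w(t)-tTw(t)$.

Let $\rho(t)$ be the component of $Tw(t)$ orthogonal to $w(t)$. If $\rho$ had order less than $n$ at $0$, a constant multiple of $\rho(t)/\|\rho(t)\|$ would give an obstruction of order at most $n$. Hence

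$$Tw(t)=\kappa(t)w(t)+O(t^n)$$

for a continuous scalar function $\kappa$.

Let $\Pi$ be the orthogonal projection onto an eigenspace of $T$ with eigenvalue different from $\kappa(0)$. The last relation gives $\Pi w(t)=O(t^n)$, that is, $\Pi Q^ia=0$ for $0\le i<n$. Thus $T=\kappa(0)\mathrm{Id}$ on

$$V:=\operatorname{span}\{a,Qa,\dots,Q^{n-1}a\}.$$

By the Cayley–Hamilton theorem, $V$ is also invariant under $Q$.

Return to $\lambda(t)$. The gradient of $\langle\lambda(t),\varphi(\cdot)\rangle$ has the form $\alpha(t)z+\beta(t)(a+Qz)+tTz$, where $\alpha,\beta$ are affine and $\alpha(0)=1$. So $H(t)$ leaves $V$ invariant, and $z(t)=-\beta(t)H(t)^{-1}a\in V$. Stationarity becomes

$$\big(\alpha(t)+t\kappa(0)\big)\big(\mu_1\nabla g_1(z(t))+\mu_2\nabla g_2(z(t))\big)+\beta(t)\nabla g_2(z(t))=0.$$

The two rows of $B(t)$ are therefore dependent for all small $t$. This contradicts the existence of a nonzero rational minor, and proves (ii).

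The final assertions follow from Theorem 3.6 and Lemma 4.2. □

The bound in (ii) is attained in every dimension $n\ge2$.

**Example 4.4.** Let $n\ge2$. Let $Q$ be the $n\times n$ matrix with $Q_{i,i+1}=Q_{i+1,i}=1/4$ and all other entries zero. Put

$$f(z)=\|z\|^2+z_n^2,\qquad g_{1,2}(z)=\|z\|^2\pm\big(2z_1+\langle Qz,z\rangle\big).$$

These functions are strongly convex, because $\|Q\|\le1/2$. Only $z=0$ is feasible for $x=0$, and we take $\bar\zeta=0$ and $\bar z=0$. We show that $\nu=n$.

The singular multipliers are the positive multiples of $(1,1,0)$. So every obstruction, say of order $s$, has $S=\{1,2,3\}$. Normalize $\lambda(t)$ to have sum $1$. Then $\lambda_1,\lambda_2\to1/2$, while $\sigma:=\lambda_1-\lambda_2$ and $\lambda_3$ are $O(t)$. Writing $e_i$ for the coordinate vectors, we have

$$(\mathrm{Id}+\sigma Q+\lambda_3e_ne_n^{\mathsf T})\,z(t)=-\sigma e_1.$$

The matrix is tridiagonal, so Cramer's rule gives

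$$z_n(t)=4^{1-n}(-\sigma)^n(1+O(t)).\tag{4.4}$$

Evaluate all gradients at $z(t)$. Stationarity and (3.4) give

$$\lambda_1\langle\nabla g_1,d\rangle+\lambda_2\langle\nabla g_2,d\rangle=-\lambda_3\langle\nabla f,d\rangle\ge0.$$

With the upper bounds in (3.4), this shows that both $\langle\nabla g_i,d\rangle$ are $O(t^{s+1})$. Since $\nabla f=\frac12(\nabla g_1+\nabla g_2)+2z_ne_n$, we obtain

$$t^s\le|\langle\nabla f,d\rangle|=O(t^{s+1})+O(t^n).$$

Hence $s\ge n$.

For the reverse inequality, take $\sigma=t$ and $\lambda_3=0$. Both constraint gradients are then multiples of $(\mathrm{Id}+tQ)^{-1}e_1$. The component of $e_n$ orthogonal to this vector tends to $e_n$. By (4.4), a suitable constant multiple of that component gives an obstruction of order $n$.

Thus the formula holds at the orders $1,\dots,2n$ and fails at all higher orders. Together with Remark 3.8(ii) and Example 3.9, this shows that every value of $\nu$ occurs.

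**Remark 4.5.** In Example 4.4, both kinds of sufficient condition discussed in [1] fail in a nonzero direction, although $(E_2)$ holds. Let $\zeta(t)=(x(t),y(t))$ be the curve of Proposition 3.4 for the last obstruction. Its first Taylor coefficient is $\xi_1=(-2,2,0)$.

For $k=2n+1$, (3.5) gives points of $\operatorname{gr}F$ with the same second-order expansion as $\zeta(t)$, and these violate (4.2) for every $L$. By the first part of the proof of Lemma 4.2, Anh's subregularity condition fails for $\xi_1$.

Also, $x(t)-t^3\mathbf 1\notin\operatorname{dom}F$, because $z(t)$ minimizes $\lambda_1(t)g_1+\lambda_2(t)g_2$. So $F$ has no second-order semi-contingent derivative with respect to $\xi_1$, in the sense of Definition 2.6 of [1].

## 5. Conclusions

For Pareto programs with affine or smooth strongly convex data and fully perturbed right-hand sides, the sensitivity formula holds at every order or first fails at an odd order, and then at all higher ones. At order two, the exact condition is the span condition (3.9). Subregularity is much stronger: with one quadratic objective and two quadratic constraints in $n\ge2$ variables, it becomes necessary precisely at order $2n+1$.

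Two questions remain. We do not know whether the bound in Theorem 4.3(i) can be made linear in $n$ for arbitrarily many objectives and constraints. It would also be useful to know which nonpolyhedral ordering cones preserve the pairing of orders.
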